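# Semiparametric Testing with Persistent Predictors and Mixing Innovations: The Exact Price of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the advantage of likelihood methods over generalized least squares (GLS) survives in a predictive regression when independence is replaced by mixing. Tests must be asymptotically valid uniformly over the predictor's root $\gamma\in[0,1]$ and over all stationary martingale difference innovations that obey given moment bounds, of order $p>4$, and a given strong mixing bound. Power is evaluated for a mildly integrated predictor at regular innovation laws, which include smooth i.i.d. and GARCH laws in the interior of the class. The power envelope is then that of a Gaussian shift with information proportional to $(1-\theta)G+\theta J$, where $G$ is the GLS information and $J$ the Fisher information. For a mixing bound $Ae^{-\lambda k}$, the weight is $\theta=\lim T^{-(1-\gamma_T)/\lambda}$. For a bound $A(1+k)^{-r}$ with $r>2$, it is zero if $T^{1/(2r+1)}(1-\gamma_T)\to\infty$ and one if this quantity vanishes. A test that does not depend on the innovation law attains the envelope. For a local-to-unity predictor and a given i.i.d. law in the class, every invariant power function of Werker and Zhou (2022) is attained by a uniformly valid test.

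## 1 Introduction

Optimal tests in regressions with a persistent predictor were first derived from Gaussian likelihoods; see Campbell and Yogo (2006), Jansson and Moreira (2006), and Elliott, Müller and Watson (2015). Their validity does not require independent innovations. Werker and Zhou (2022), henceforth WZ, showed that considerably more power is available when the innovations are non-Gaussian and i.i.d. Citing the robustness–efficiency trade-off of Müller (2011), they argue that some i.i.d. assumption on the driving shocks is the unavoidable cost of this gain. The cost is serious, because the economic null hypothesis restricts only a conditional mean.

In the present paper we compute the trade-off. We require validity for every stationary martingale difference law that satisfies moment bounds and whose strong mixing coefficients lie below a given sequence $a(k)$. How much power remains turns out to depend on the persistence of the predictor.

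The mechanism is as follows. The efficient score is the GLS score plus the product of the predictor and a nonlinear function $h_t$ of the innovations. A correlation of order $T^{-1/2}$ between these two factors mimics a local alternative, and the conditional mean restriction does not exclude it. If this correlation extends over $q$ lags, it produces mixing coefficients of order $\sqrt{q/T}$. It is therefore admissible up to the horizon $q$ at which
$$a(q)\approx\sqrt{q/T},$$
and no further. Shocks older than this horizon account for a fraction $\theta=\gamma^{2q}$ of the predictor's variance. This is the fraction of the additional information that a valid test can use.

Our contribution has two main parts. Both concern mildly integrated predictors (Phillips and Magdalinos, 2007), with power evaluated at the regular laws of Section 2.1.

First, we bound the power of all uniformly valid tests, with no invariance or unbiasedness restriction (Theorem 3.1). The least favorable null is a stationary martingale difference process whose memory grows with $T$. The main work is to show that it obeys the mixing bound at every lag.

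Second, we construct a uniformly valid test with a matching power guarantee (Theorem 4.1). It uses a distant lag of the predictor as an instrument for truncated block sums of nonlinear functions of the residuals.

Together these results give the envelope (Theorem 4.2). Under geometric mixing, it moves continuously from the GLS bound to the parametric bound as $1-\gamma$ passes through the order $1/\log T$. Under mixing of order $k^{-r}$, the transition occurs at $1-\gamma\asymp T^{-1/(2r+1)}$; we find the envelope on both sides of this order, but not at it. Both thresholds are far from the local-to-unity range. Accordingly, in that range WZ's gains at a given density can be kept in full by a uniformly valid test (Theorem 4.3).

The two endpoints of our formula are familiar. The GLS endpoint is the bound for conditional mean restrictions of Hansen (1985), Chamberlain (1987) and Wefelmeyer (1996). Kuersteiner (2002) studies efficient instruments for autoregressions, and arXiv:2612.30007 establishes the efficiency of GMM under unconditional restrictions with dependent data. The likelihood endpoint appears in work that assumes i.i.d. driving shocks: Drost, Klaassen and Werker (1997), Ling and McAleer (2003), Jansson (2008), Zhou, van den Akker and Werker (2019), Zhou (2023), and Hallin, Werker and Zhou (2026). Uniform validity over persistence is studied by Andrews and Guggenberger (2014), whose mixing class resembles ours, and by Magdalinos and Petrova (2025). Phillips (1995) already used non-Gaussian scores with mixing errors and exactly integrated regressors. To our knowledge, neither the intermediate envelope nor the thresholds have been obtained before. Our results are consistent with Müller (2011), who requires validity over a much larger class, namely all models with a given weak limit.

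Section 2 sets out the model. Section 3 gives the upper bound, and Section 4 the test and the envelope. Section 5 concludes. Proofs are in the appendices.

## 2 Model

We observe, for $t=1,\dots,T$,
$$y_t=\mu+\beta x_{t-1}+\varepsilon^y_t,\qquad x_t=\gamma x_{t-1}+\varepsilon^x_t,\qquad x_0=0, \tag{1}$$
with $\vartheta=(\mu,\beta,\gamma)'\in\mathbb R^2\times[0,1]$. We test $\beta=0$ against $\beta>0$. Write $\varepsilon_t=(\varepsilon_t^y,\varepsilon_t^x)'$ and $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. Let $\operatorname{mix}(U,V)$ denote the strong mixing coefficient between the $\sigma$-fields generated by $U$ and $V$.

Fix $p>4$, a constant $C_0$, and a mixing bound $a(k)=Ae^{-\Lambda(k)}$. Here $A>0$, and $\Lambda$ is continuous and concave on $[0,\infty)$ with $\Lambda(0)=0$ and $\sum_k a(k)^{1/2}<\infty$. It follows that $a$ is decreasing and $k^2a(k)\to0$. Put $\lambda_a=\lim_k\Lambda(k)/k$, which is zero for subgeometric bounds.

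**Assumption 1.** The process $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary, and

- (a) $E[\varepsilon_t\mid\mathcal F_{t-1}]=0$;
- (b) $E|\varepsilon_t|^p\le C_0$ and $\sigma_x^2:=E(\varepsilon_t^x)^2\ge1/C_0$;
- (c) $\operatorname{mix}\big((\varepsilon_t)_{t\le0},(\varepsilon_t)_{t\ge k}\big)\le a(k)$ for all $k\ge1$.

Let $\mathfrak P$ be the set of laws satisfying Assumption 1. The *asymptotic size* of a sequence of tests $\varphi_T$ is
$$\limsup_{T\to\infty}\ \sup_{\mu\in\mathbb R,\ \gamma\in[0,1],\ P\in\mathfrak P}E_{(\mu,0,\gamma),P}\,\varphi_T .$$
Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A test is *robust* if its asymptotic size is at most $\alpha$.

### 2.1 Local perturbations and regular laws

Call $\gamma_T$ *mildly integrated* if $\gamma_T\to1$ and $T(1-\gamma_T)\to\infty$. For any $\gamma_T<1$, define
$$\kappa_T=(1-\gamma_T^2)^{1/2},\qquad X_t=\kappa_Tx_t,\qquad R_T=T^{-1/2}\operatorname{diag}(1,\kappa_T,\kappa_T),$$
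with $X_t=0$ for $t\le0$. Moving the parameter by $R_Tu$, $u\in\mathbb R^3$, lowers the residual by $T^{-1/2}\delta_t(u)$, where
$$\delta_t(u)=(u_1+u_2X_{t-1},\ u_3X_{t-1})'.$$

Size is controlled on all of $\mathfrak P$. Power is evaluated at laws with more structure. For a signed measure $m$, write $\|m\|_V=\int V\,d|m|$.

**Assumption 2 (regular laws).** The law $P\in\mathfrak P$ satisfies Assumption 1(b) with strict inequalities, and the following hold.

(a) There is a stationary state $S_t=\Psi(S_{t-1},\varepsilon_t)$ in a Polish space, which is a function of $(\varepsilon_s)_{s\le t}$. Given $\mathcal F_{t-1}$, the innovation $\varepsilon_t$ has law $F(\cdot\mid S_{t-1})$, and each $F(\cdot\mid s)$ has mean zero. There are $V\ge1$ with $EV(S_0)<\infty$, $\varsigma>1$ and $\lambda_P>\lambda_a$ such that, for all $s$ and $k$,
$$\int|e|^pF(de\mid s)\le CV(s),\qquad E[V(S_k)^\varsigma\mid S_0=s]\le CV(s)^\varsigma,$$
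$$\|\operatorname{Law}(S_k\mid S_0=s)-\operatorname{Law}(S_0)\|_V\le CV(s)e^{-\lambda_Pk}.$$

(b) $\operatorname{mix}(S_0,S_{k-1})<a(k)$ for all $k\ge1$.

(c) The expected total variation distance between the laws of $\varepsilon_t$ given $\mathcal F_{t-1}$ and given $(\varepsilon_{t-1},\dots,\varepsilon_{t-l})$ is $o(1/l)$.

(d) There is a martingale difference $\ell_t\in\mathbb R^2$, a fixed function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, with bounded conditional variance and $E[\ell_t\varepsilon_t'\mid\mathcal F_{t-1}]=I$. It has the following property. Let $\gamma_T$ be mildly integrated, $\vartheta_T=(\mu,0,\gamma_T)'$ and $u_T\to u$. Then, under $\vartheta_T$, the log-likelihood ratio of $\vartheta_T+R_Tu_T$ to $\vartheta_T$, given the presample innovations, equals
$$\frac1{\sqrt T}\sum_t\delta_t(u)'\ell_t-\frac1{2T}\sum_t\delta_t(u)'E[\ell_t\ell_t'\mid\mathcal F_{t-1}]\,\delta_t(u)+o_P(1). \tag{2}$$

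**Proposition 2.1.**

*(i) Let the $\varepsilon_t$ be i.i.d. with mean zero and a positive, absolutely continuous density that has finite Fisher information for location. If Assumption 1(b) holds strictly, this law is regular for every admissible $a$.*

*(ii) For $i\in\{y,x\}$, let $\varepsilon^i_t=\sigma_{it}\nu_{it}$ and $\sigma_{it}^2=\omega_{0i}+\omega_{1i}(\varepsilon^i_{t-1})^2+\omega_{2i}\sigma_{i,t-1}^2$, with $\omega_{0i},\omega_{1i}>0$ and $\omega_{2i}\ge0$. Let the vectors $\nu_t$ be i.i.d. with mean zero and a positive $C^1$ density $f$ such that $\int(1+|\nu|^2)|\nabla f|^2/f<\infty$. Suppose $E(\omega_{1i}\nu_{it}^2+\omega_{2i})^{p'/2}<1$ for some $p'>p$. Then there is $\lambda_P>0$ such that the stationary law is regular whenever $\lambda_a<\lambda_P$ and $A$ and $C_0$ are large enough.*

### 2.2 Information matrices and lags

For regular $P$, let $\Sigma_t=E[\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1}]$. Assumption 2(d) implies that $\Sigma_t$ has a bounded inverse and that
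$$\ell_t=\Sigma_t^{-1}\varepsilon_t+h_t,\qquad E[h_t\,(1,\varepsilon_t')\mid\mathcal F_{t-1}]=0. \tag{3}$$
The GLS information is $G=E\Sigma_t^{-1}$. The Fisher information is $J=E\ell_t\ell_t'=G+Eh_th_t'$. For $\theta\in[0,1]$, put
$$J_\theta=(1-\theta)G+\theta J,\qquad v_\theta=\frac{[J_\theta^{-1}]_{11}}{\sigma_x^2},\qquad\pi_\theta(b)=\Phi\Big(\frac b{\sqrt{v_\theta}}-z_\alpha\Big).$$
The *power at $b>0$* means the rejection probability under $P$ and the parameter $(\mu,\,b\kappa_T/\sqrt T,\,\gamma_T)$.

**Remark 2.1.** For i.i.d. innovations, $v_0=\sigma_y^2/\sigma_x^2$ is the least squares variance, and $J$ is WZ's information matrix before standardization. The function $\pi_\theta$ increases strictly in $\theta$ whenever $J-G$ is positive definite. By the score formula in the proof of Proposition 2.1, this holds for GARCH innovations even when $\nu_t$ is Gaussian.

**Definition 1.** A sequence of integers $q_T\to\infty$ with $q_T=o(T)$ is *short* if $a(q_T)\sqrt{T/q_T}\to\infty$, and *long* if $a(q_T)\sqrt{T/q_T}\to0$.

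## 3 Bounding the power by least favorable dependence

We first show that dependence of size $T^{-1/2}$ on a short stretch of the past can be added to a regular law without leaving $\mathfrak P$. We write $q$ for $q_T$ and put $Y_t=(S_t,\varepsilon_t,\dots,\varepsilon_{t-q})$.

**Proposition 3.1.** *Let $P$ be regular and $q_T$ short. Let $w_T(y,e)$ satisfy $|w_T|\le C/\sqrt T$ and $\int w_T(y,e)(1,e')F(de\mid s)=0$ for every $y=(s,\dots)$. Consider the chain $Y_t$ in which $\varepsilon_t$ is drawn from*
$$\{1+w_T(Y_{t-1},e)\}\,F(de\mid S_{t-1}).$$
*For large $T$, this chain has a stationary version whose innovation law $Q_T$ belongs to $\mathfrak P$. The stationary law of $Y_0$ is within $o(1)$, in total variation, of its law under $P$.*

Now split the predictor into a recent and an old part:
$$X_{t-1}=\kappa_T\sum_{j=1}^{q}\gamma_T^{j-1}\varepsilon^x_{t-j}+\gamma_T^qX_{t-1-q},\qquad t>q. \tag{4}$$
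By (3) and Proposition 3.1, the product of $h_t$ and the recent part is, after truncation, the score of an admissible null model. Removing it from $X_{t-1}\ell_t$ leaves $X_{t-1}\Sigma_t^{-1}\varepsilon_t+\gamma_T^qX_{t-1-q}h_t$. The limiting variance of this remainder is $\sigma_x^2J_\theta$, with $\theta=\lim\gamma_T^{2q}$.

**Theorem 3.1.** *Let $P$ be regular, $\gamma_T$ mildly integrated and $q_T$ short, with $\gamma_T^{2q_T}\to\theta$. If a test has asymptotic size at most $\bar\alpha\in(0,1)$, then the upper limit of its power at $b$ is at most $\Phi(b/\sqrt{v_\theta}-z_{\bar\alpha})$. In particular, $\pi_\theta(b)$ bounds the power of robust tests.*

**Remark 3.1.** In this setting, suppose a test has limiting power $\Phi(b/\sqrt v-z_\alpha)$ for all $b>0$, where $v<v_\theta$. Letting $b\to\infty$ shows that its asymptotic size is one.

**Remark 3.2.** The weight $\theta$ is set by the mixing bound that the researcher maintains, not by the mixing rate of $P$. The loss occurs even if the data are in fact i.i.d., so a pretest for independence cannot avoid it.

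## 4 Attaining the bound by lagged instruments

### 4.1 The test

The construction combines two classical devices: lagged instruments for dependent errors (Hansen, 1985), and a growing set of moments that approximates the score (Newey, 1988). To reach the horizon of Section 3, we also sum the moment functions over blocks and truncate the sums. This lowers the bound on the bias from order $\sqrt T\,a(q)$ to nearly $\sqrt{T/q}\,a(q)$.

Fix a long sequence $q=q_T$, put $\varrho_T=a(q)\sqrt{T/q}$, and define
$$L=\lceil q\max(\varrho_T,q^{-1/4})\rceil,\qquad K=\lceil q/L\rceil+1,\qquad n=\lfloor T/L\rfloor-K.$$
These choices give
$$L/q\to0,\qquad nL/T\to1,\qquad\sqrt K\,L^{-1/4}\to0,\qquad\sqrt n\,a(q)\to0. \tag{5}$$
For $i=1,\dots,n$, let $t_i=(K+i-1)L$ and $B_i=\{t_i+1,\dots,t_i+L\}$.

Let $e_t(\vartheta)$ be the residual vector of (1). Let $g_{1t}=1,g_{2t},g_{3t},\dots$ enumerate the sines and cosines of rational linear forms in finitely many of $e_t(\vartheta),e_{t-1}(\vartheta),\dots$. Put $\tau_k(v)=k\tanh(v/k)$. A bar denotes the average over all blocks. For an integer $M$ and a scale $\kappa>0$, the vector $m_i(\vartheta,\kappa)$ stacks, for $j,k,k'\le M$,

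$$L^{-1/2}\sum_{t\in B_i}e_t^y,\qquad L^{-1/2}\sum_{t\in B_i}\kappa x_{t-1}\,g_{j,t-1}\,e_t, \tag{6}$$

$$(\zeta_i-\bar\zeta)(\chi_i-\bar\chi),\qquad\zeta_i=\tau_k(\kappa x_{t_i-KL}),\qquad\chi_i=\tau_{k'}\Big(L^{-1/2}\sum_{t\in B_i}(g_{jt}-\bar g_j)\Big). \tag{7}$$

The moments (6) use the martingale property, and the moments (7) use mixing. Write $\mathbf m(\vartheta,\kappa)=n^{-1/2}\sum_im_i(\vartheta,\kappa)$.

**Proposition 4.1.** *Fix $M$. Let $P_T\in\mathfrak P$, and let $\vartheta_T$ satisfy $T(1-\gamma_T)\to\infty$. Every subsequence has a further subsequence along which the following hold, for some constant matrices $\Omega$ and $D$, with $D$ of rank three.*

*(i) $\mathbf m(\vartheta_T,\kappa_T)\Rightarrow N(0,\Omega)$.*

*(ii) If $\hat u=O_P(1)$ and $\hat\kappa/\kappa_T\to_P1$, then*
$$\mathbf m(\vartheta_T+R_T\hat u,\hat\kappa)=\mathbf m(\vartheta_T,\kappa_T)-D\hat u+o_P(1).$$

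*(iii) At the same arguments, $n^{-1}\sum_im_im_i'\to_P\Omega$.*

Let $\tilde\vartheta$ be the least squares estimator in (1). Put $\hat\kappa=(1-\tilde\gamma^2)^{1/2}$ and $\hat R=T^{-1/2}\operatorname{diag}(1,\hat\kappa,\hat\kappa)$. Let $\hat\Omega=n^{-1}\sum_im_im_i'$, evaluated at $(\tilde\vartheta,\hat\kappa)$. With $\iota_1,\iota_2,\iota_3$ the unit vectors, let $\hat D$ have columns $\mathbf m(\tilde\vartheta,\hat\kappa)-\mathbf m(\tilde\vartheta+\hat R\iota_l,\hat\kappa)$. Define
$$\hat{\mathbf w}=\arg\min\{\mathbf w'(\hat\Omega+I/M)\mathbf w:\ \mathbf w'\hat D=\iota_2'\},\qquad\hat v=\hat{\mathbf w}'\hat\Omega\hat{\mathbf w},$$
$$\hat\beta=\tilde\beta+\frac{\hat\kappa}{\sqrt T}\,\hat{\mathbf w}'\mathbf m(\tilde\vartheta,\hat\kappa),\qquad Z(\beta)=\frac{\sqrt T(\hat\beta-\beta)}{\hat\kappa\sqrt{\hat v+1/M}}.$$
If any of these is undefined, set $Z=\hat v=0$. Given a sequence $\underline c_T\to\infty$, which may diverge arbitrarily slowly, the test is
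$$\varphi_T=1\{Z(0)>z_\alpha\}\;1\{T(1-\tilde\gamma)\ge\underline c_T/2\}. \tag{8}$$

**Theorem 4.1.** *Let $q_T$ be long. There is a sequence $M_T\to\infty$, depending only on $\mathfrak P$, $(q_T)$ and $(\underline c_T)$, such that the test (8) with $M=M_T$ has the following properties.*

*(i) It is robust.*

*(ii) Let $P$ be any regular law. Let $\gamma_T\to1$ satisfy $T(1-\gamma_T)\ge\underline c_T$ and $\gamma_T^{2q_T}\to\theta$. Then, for every $b>0$, the lower limit of its power at $b$ is at least $\pi_\theta(b)$.*

**Remark 4.1.** The proof also shows that the test is robust for each fixed $M$. It further shows that the interval $\{\beta:|Z(\beta)|\le z_{\alpha/2}\}$ has asymptotic coverage at least $1-\alpha$, uniformly over $\mathfrak P$ and $T(1-\gamma)\ge\underline c_T$.

### 4.2 The power envelope

The two theorems meet whenever a short and a long sequence give the same $\theta$.

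**Theorem 4.2.** *Let $P$ be regular, $\gamma_T$ mildly integrated and $b>0$. In each case below, the largest limiting power at $b$ among all robust tests is $\pi_\theta(b)$. It is attained by a test of the form (8) that does not depend on $P$ or $b$.*

*(a) The bound is $a(k)=A\exp(-\lambda k^s)$ with $\lambda>0$ and $0<s\le1$, and the limit*
$$\theta=\lim_{T\to\infty}\exp\Big\{-2(1-\gamma_T)\Big(\frac{\log T}{2\lambda}\Big)^{1/s}\Big\}$$
*exists. One test serves for all such sequences with $T(1-\gamma_T)\ge\underline c_T$.*

*(b) The bound is $a(k)=A(1+k)^{-r}$ with $r>2$. Then $\theta=0$ if $T^{1/(2r+1)}(1-\gamma_T)\to\infty$, and $\theta=1$ if $T^{1/(2r+1)}(1-\gamma_T)\to0$.*

**Remark 4.2.** For $s=1$, the weight in (a) can be written as
$$\theta=\lim T^{-(\text{half-life of the mixing bound})/(\text{half-life of the predictor})}.$$
In (b), the single choice $q_T=\lceil T^{1/(2r+1)}\log T\rceil$, $\underline c_T=\log T$ is optimal for all $\gamma_T=1-T^{-d}$ with $d\in(0,1)$ and $d\ne1/(2r+1)$.

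### 4.3 Local-to-unity predictors

We return to the setting of WZ. Let $f$ be a density as in Proposition 2.1(i), with standard deviations $\sigma_y$ and $\sigma_x$. Let $\beta=b\sigma_y/(\sigma_xT)$ and $\gamma=1+c/T$. Let $\mathsf h_1,\mathsf h_2,\dots$ be WZ's orthonormal basis of the complement of $\{1,\varepsilon^x\}$ in $L_2(f)$. Each $\mathsf h_j$ is bounded and has two bounded continuous derivatives.

In their invariant limit experiment (WZ, Section 3.3), one observes $W_0$ and the bridges $W_j(s)-sW_j(1)$, $j\ge1$, on $[0,1]$, where
$$dW_0=cW_0\,ds+dZ_0,\qquad dW_j=(b\sigma_y,\ c\sigma_x)\,E[\nabla\mathsf h_j(\varepsilon_t)]\;W_0\,ds+dZ_j. \tag{9}$$
The $Z_j$ are independent standard Brownian motions, and all processes start at zero. Write $\mathbb E_{b,c}$ for expectation in this experiment.

**Theorem 4.3.** *Let $\psi$ be any test in this experiment with $\mathbb E_{0,c}\psi\le\alpha$ for all $c\le0$. There is a robust test, depending on $f$ and $\psi$, whose rejection probability under i.i.d. innovations with density $f$ converges to $\mathbb E_{b,c}\psi$ for all $b\in\mathbb R$ and $c\le0$. It can be chosen to satisfy Theorem 4.1(ii) as well.*

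The proof applies Müller's (2011) principle of evaluating a limit test at sample analogues. A mixing bound makes many more partial-sum processes converge than just those of $\varepsilon_t$, and this is what permits power beyond the Gaussian envelope.

## 5 Conclusion

Persistence of the predictor can take the place of independence of the innovations. Under the mixing bounds of Theorem 4.2, a robust test can use the information beyond GLS in exact proportion to the share of the predictor's variance that is older than the horizon $a(q)\approx\sqrt{q/T}$.

Several questions remain open. We have not found the envelope at the critical order under polynomial mixing. Our results are first-order asymptotic, the rate of $M_T$ is not explicit, and we have not studied finite-sample performance.

## Appendix A. Auxiliaries

Constants $C$ may change from line to line but do not depend on $T$. We use the following standard inequalities (Rio, 2017, Chapter 1 and Theorem 2.1).

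- If $\operatorname{mix}(U,V)\le\epsilon$, then $|\operatorname{Cov}(U,V)|\le4\epsilon\|U\|_\infty\|V\|_\infty$ and $|\operatorname{Cov}(U,V)|\le C\epsilon^{1/2}\|U\|_4\|V\|_4$. The first of these gives $\|E[V\mid U]-EV\|_1\le4\epsilon\|V\|_\infty$.
- Since $\sum_kka(k)<\infty$, a bounded function $g_t$ of finitely many consecutive innovations satisfies $\|\sum_{t=1}^l(g_t-Eg_t)\|_4\le C\sqrt l$, uniformly on $\mathfrak P$.

Burkholder's inequality and direct calculation give, uniformly on $\mathfrak P$ and for $0\le j\le t$,
$$\|X_t\|_p\le C,\qquad\|X_t-X_{t-j}\|_p\le C\sqrt{j(1-\gamma_T)},\qquad EX_tX_{t-j}=\sigma_x^2\gamma_T^j(1-\gamma_T^{2(t-j)}). \tag{A.1}$$

Consider an array $U_i$, $i\le n$, attached to equally spaced dates $t_i$ with spacing of order $T/n$. Call it *local* if there are $r_T=o(T)$ and functions $U_i^\circ$ of $\{\varepsilon_s:|s-t_i|\le r_T\}$ with $\max_iE(|U_i-U_i^\circ|\wedge1)\to0$. Continuous functions of tight local arrays are local.

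Suppose $T(1-\gamma_T)\to\infty$. Deleting from $X_t$ the innovations older than $\sqrt{T/(1-\gamma_T)}$ changes it by $o(1)$ in $L_p$. Hence $X_t$ and its lags of order $o(T)$ are local. So are the block averages and normalized block martingale sums built from them below.

**Lemma A.1.** *Let $P_T\in\mathfrak P$.*

*(i) If $U_i$ is local and uniformly integrable, then $n^{-1}\sum_i(U_i-EU_i)\to0$ in $L_1$.*

*(ii) If $T(1-\gamma_T)\to\infty$, then $R_T^{-1}(\tilde\vartheta-\vartheta_T)=O_P(1)$, $(1-\tilde\gamma)/(1-\gamma_T)\to_P1$ and $\hat\kappa/\kappa_T\to_P1$.*

*(iii) If $T(1-\gamma_T)=O(1)$, then $T(1-\tilde\gamma)=O_P(1)$.*

*Proof.* (i) By truncation and approximation, we may take $U_i=U_i^\circ$ bounded. A fraction $o(1)$ of the pairs of dates lie within $2r_T+\sqrt T$ of each other. The remaining pairs have covariance $O(a(\lfloor\sqrt T\rfloor))$.

(ii) By (i) and (A.1), $T^{-1}\sum X_{t-1}\to_P0$ and $T^{-1}\sum X_{t-1}^2-\sigma_x^2\to_P0$. The martingales $T^{-1/2}\sum\varepsilon_t$ and $T^{-1/2}\sum X_{t-1}\varepsilon_t$ are bounded in $L_2$. This proves the first claim. The other two follow from $\kappa_T/\sqrt T=o(1-\gamma_T)$.

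(iii) The martingale $T^{-1}\sum x_{t-1}\varepsilon_t^x$ is bounded in $L_2$. By (i) and the martingale invariance principle, $T^{-1/2}x_{\lfloor T\cdot\rfloor}$ converges along subsequences to a nondegenerate Ornstein–Uhlenbeck process. Hence $T^{-2}\sum x_{t-1}^2$ has almost surely positive limits. ∎

**Lemma A.2.** *Fix $P\in\mathfrak P$. Consider finitely many sums $T^{-1/2}\sum_tU_t\xi_t$ of the following kind. The array $U_t$ is predictable, local and bounded in $L_p$, with $\max_t\|U_t-U_{t-1}\|_p\to0$. The martingale difference $\xi_t$ is a fixed function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$ and has bounded conditional variance. Then, along subsequences, the sums are jointly asymptotically centered normal. The covariance of two of them is*
$$\lim T^{-1}\sum_tE[U_t\tilde U_t]\cdot E[\xi_0\tilde\xi_0],$$
*and this is also the limit in probability of their predictable covariation.*

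*Proof.* The sequence $E[\xi_t\tilde\xi_t\mid\mathcal F_{t-1}]$ is bounded, stationary and ergodic. On blocks of fixed length $l$, the product $U_t\tilde U_t$ is constant up to $o(1)$ in $L_1$. Apply the $L_2$ ergodic theorem within blocks and let $l\to\infty$. This shows that, in the predictable covariation, the conditional covariance may be replaced by its mean. Lemma A.1(i) then gives the stated limit.

Since $\max_t|U_t|=o_P(\sqrt T)$, for each $R$ the conditional Lindeberg sum is, with probability tending to one, at most $T^{-1}\sum U_t^2E[\xi_t^21\{|\xi_t|>R\}\mid\mathcal F_{t-1}]$. By Cauchy–Schwarz and bounded convergence, the mean of this bound vanishes as $R\to\infty$, uniformly in $T$. The martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) applies. ∎

The next lemma is a martingale approximation in the style of Gordin (1969), stopped at the date of the instrument.

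**Lemma A.3.** *Use the blocks of Section 4.1. Let $g_t$ be one of the $g_{jt}$, evaluated at the true parameter, and put $H_i=L^{-1/2}\sum_{t\in B_i}(g_t-Eg_t)$. For a bounded Lipschitz function $\phi$, put*
$$\xi_i=\phi(H_i)-E\phi(H_i),\qquad d_i=\xi_i-E[\xi_i\mid\mathcal F_{t_i}].$$
*Then $\|\xi_i-d_i\|_2\le CL^{-1/4}$. Moreover, uniformly over $\mathfrak P$ and over all $\mathcal F_{t_i-KL}$-measurable $\zeta_i$ with $|\zeta_i|\le1$,*
$$E\Big|n^{-1/2}\sum_i\zeta_i(\xi_i-d_i)\Big|\to0,\qquad E\Big|n^{-1/2}\sum_i\zeta_i\xi_i\Big|\le C.$$

*Proof.* Deleting the first $2\lceil\sqrt L\rceil$ summands changes $H_i$ by $O(L^{-1/4})$ in $L_2$. For large $T$, the rest involves only innovations dated after $t_i+\sqrt L$. Hence $\|E[\xi_i\mid\mathcal F_{t_i}]\|_2\le CL^{-1/4}+Ca(\sqrt L)^{1/2}\le CL^{-1/4}$.

Next write
$$E[\xi_i\mid\mathcal F_{t_i}]=\sum_{k=1}^K\Delta_{ik}+E[\xi_i\mid\mathcal F_{t_i-KL}],\qquad\Delta_{ik}=E[\xi_i\mid\mathcal F_{t_i-(k-1)L}]-E[\xi_i\mid\mathcal F_{t_i-kL}].$$
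For each $k\le K$, the products $\zeta_i\Delta_{ik}$ are martingale differences in $i$. By stationarity and orthogonality in $k$, their total contribution is at most
$$\sum_k\|\Delta_{1k}\|_2\le\sqrt K\,\|E[\xi_1\mid\mathcal F_{t_1}]\|_2\le C\sqrt KL^{-1/4}.$$
The innovations in $\xi_i$ are dated at least $q$ periods after $t_i-KL$. So the last term contributes at most $C\sqrt n\,a(q)$. Both bounds vanish by (5). Finally, the $\zeta_id_i$ are bounded martingale differences, which gives the last claim. ∎

**Lemma A.4.** *Let $P$ be regular, let $h_t$ now denote a linear combination of the coordinates of $h_t$ in (3), and let $\epsilon>0$.*

*(i) There is a bounded $\tilde h_t=\tilde h(\varepsilon_t;S_{t-1},\varepsilon_{t-1},\dots,\varepsilon_{t-l})$ with $\|\tilde h_t-h_t\|_2\le\epsilon$ and $\int\tilde h(e;s,\dots)(1,e')F(de\mid s)=0$ identically.*

*(ii) There is a finite combination $g_t=\sum_jc_j(g_{jt}-Eg_{jt})$ with $\sup_L\|L^{-1/2}\sum_{t=1}^L(g_t-h_t)\|_2\le\epsilon$.*

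*Proof.* (i) The variables $E[h_t\mid S_{t-1},\varepsilon_t,\dots,\varepsilon_{t-l}]$ converge to $h_t$ in $L_2$ and retain the orthogonality in (3). Fix one of them, and let $h^N$ be its truncation at level $N$. Put $\eta=(1,e')'$ and $\eta_R=\eta1\{|\eta|\le R\}$. Integrating with respect to $F(de\mid s)$, define
$$c_N=\int h^N\eta'\,dF,\qquad\Gamma_R=\int\eta_R\eta'\,dF,\qquad\tilde h=(h^N-c_N\Gamma_R^{-1}\eta_R)\,1\{\Gamma_R\succeq I/R,\ |c_N|\le R^{-3}\}.$$
This function is bounded and exactly orthogonal to $\eta$. The correction term is at most $1/R$. Almost surely, $c_N\to0$ as $N\to\infty$, and $\Gamma_R\to\operatorname{diag}(1,\Sigma_t)$ as $R\to\infty$. Let $N\to\infty$ and then $R\to\infty$.

(ii) Choose a bounded function $k_t$ of finitely many innovations with $\|k_t-h_t\|_2\le\epsilon/3$. Then $k_t-E[k_t\mid\mathcal F_{t-1}]-h_t$ is a martingale difference of norm at most $\epsilon/3$. For large $l$, put
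$$r_t=E[k_t\mid\mathcal F_{t-1}]-E[k_t\mid\varepsilon_{t-1},\dots,\varepsilon_{t-l}].$$
It is centered and bounded, and $E|r_t|=o(1/l)$ by Assumption 2(c). It is a function of $(S_{t-l-1},\varepsilon_{t-l},\dots,\varepsilon_{t-1})$, so Assumption 2(b) gives $|\operatorname{Cov}(r_0,r_j)|\le Ca(j-l)$ for $j>l$. Therefore
$$\sum_j|\operatorname{Cov}(r_0,r_j)|\le Cl\,E|r_0|+C\sum_{j>l}a(j)\to0.$$
Fix a large $l$. It remains to approximate $k_t-E[k_t\mid\varepsilon_{t-1},\dots,\varepsilon_{t-l}]$, a bounded function of $l+1$ innovations. Trigonometric polynomials with rational frequencies are dense in $L_r$, $r<\infty$, of any probability measure on Euclidean space, by uniqueness of Fourier transforms. An error of $L_4$ norm $\epsilon'$ has absolute autocovariances summing to at most $C(l+\sum_ja(j)^{1/2})\epsilon'^2$. Take $\epsilon'$ small. ∎

## Appendix B. Proofs

### Proof of Proposition 2.1

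We use the following consequence of Hallin, van den Akker and Werker (2015, Proposition 1). Let $f_\eta$ be positive densities, differentiable in quadratic mean at $\eta=0$ with score $\dot\ell$ and information $\mathcal I$. Let $\nu_t\sim f_0$ be independent of the past. Let $\eta_t$ be a predictable array with $\max_t|\eta_t|\to_P0$ and $\sum_t|\eta_t|^2=O_P(1)$. Then
$$\sum_t\log\frac{f_{\eta_t}}{f_0}(\nu_t)=\sum_t\eta_t'\dot\ell(\nu_t)-\frac12\sum_t\eta_t'\mathcal I\eta_t+o_P(1).$$
The right side changes by $o_P(1)$ if $\eta_t$ is replaced by a predictable $\eta_t^*$ with $\sum|\eta_t-\eta_t^*|^2\to_P0$.

(i) Take a constant state and $V=1$. Parts (a)–(c) of Assumption 2 are then trivial. The location family, with $\eta_t=T^{-1/2}\delta_t(u_T)$, gives (2) with $\ell_t=-(\nabla f/f)(\varepsilon_t)$. Integration by parts gives $E\ell_t\varepsilon_t'=I$.

(ii) Take $S_{t-1}=(\sigma_{yt}^2,\sigma_{xt}^2)$, $V=1+\sigma_{yt}^p+\sigma_{xt}^p$ and $\varsigma=p'/p$. The moment condition gives geometric drift inequalities for $V$ and for $1+\sigma_{yt}^{p'}+\sigma_{xt}^{p'}$. On each sublevel set of $V$, the one-step transition densities are bounded below on a common rectangle, because $f$ is positive and continuous. Theorem 16.0.1 of Meyn and Tweedie (2009) gives (a) for some $\lambda_P>0$. Part (b) follows when $A$ is large.

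Truncating the ARCH($\infty$) representation of $\sigma_{it}^2$ after $l$ lags causes a geometrically small error in $L_1$. In a scale family with finite information, total variation distance is Lipschitz in the log scale. This gives (c).

For (d), work with one coordinate, drop the index $i$, and put $\delta_t=0$ for $t\le0$. Under the perturbed parameter, $\nu_t$ has conditional location $\delta_t/(\sigma_t\sqrt T)$ and scale $\tilde\sigma_t/\sigma_t$, where
$$\tilde\sigma_t^2-\sigma_t^2=\omega_1\sum_{j\ge1}\omega_2^{j-1}\big(-2T^{-1/2}\varepsilon_{t-j}\delta_{t-j}+T^{-1}\delta_{t-j}^2\big).$$
We have $\omega_1\sum_j\omega_2^{j-1}\varepsilon_{t-j}^2\le\sigma_t^2$ and $\sigma_t^2\ge\omega_0$. By Cauchy–Schwarz, $k_t=\omega_1\sigma_t^{-2}\sum_j\omega_2^{j-1}\varepsilon_{t-j}$ is bounded, and
$$\Big|\frac{\tilde\sigma_t}{\sigma_t}-1+\frac{k_t\delta_t}{\sqrt T}\Big|\le\frac C{\sqrt T}\Big(\sum_j\omega_2^{j-1}|\delta_{t-j}-\delta_t|^2\Big)^{1/2}+\frac CT\sum_j\omega_2^{j-1}\delta_{t-j}^2.$$
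By (A.1) and $\gamma_T\to1$, the squares of the right side sum to $o_P(1)$. The location–scale family is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). So (2) holds with
$$\ell_{it}=\sigma_{it}^{-1}\phi_i(\nu_t)-k_{it}\{\nu_{it}\phi_i(\nu_t)-1\},\qquad\phi_i=-\partial_if/f.$$
Its conditional variance is bounded. Integration by parts gives $E\phi_i\nu_j=1\{i=j\}$ and $E(\nu_i\phi_i-1)\nu_j=0$. Hence $E[\ell_t\varepsilon_t'\mid\mathcal F_{t-1}]=I$. ∎

### Proof of Proposition 3.1

We use weighted-norm perturbation bounds in the manner of Kartashov (1996), tracking their dependence on $q$. Let $\Pi$ and $Q$ be the original and perturbed kernels of $Y_t$, and set $V(y)=V(s)$. For a kernel $H$, let $[H]$ be the supremum of $\|mH\|_V/\|m\|_V$ over signed measures $m$ of total mass zero.

*Step 1: two basic bounds.* Under $\Pi$, for $k>q$, the state $Y_k$ is generated from $S_{k-q-1}$ by a kernel that increases $V$-norms by at most a constant factor. Assumption 2(a) therefore gives
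$$[\Pi^k]\le C\min\{1,e^{-\lambda_P(k-q)}\}. \tag{B.1}$$
Write $w_t=w_T(Y_{t-1},\varepsilon_t)$. The $k$-step likelihood ratio $\mathcal Z_k=\prod_{t\le k}(1+w_t)$ is a $\Pi$-martingale. From any starting point, for $r\ge2$ and $k\le T$, we have $E\mathcal Z_k^r\le(1+C_r/T)^k\le e^{C_r}$. Burkholder's inequality then gives $\|\mathcal Z_k-1\|_r\le C\sqrt{k/T}$. By Hölder's inequality and the bound on $V^\varsigma$, every signed measure $m$ satisfies
$$\|m(Q^k-\Pi^k)\|_V\le C\sqrt{k/T}\,\|m\|_V,\qquad k\le T. \tag{B.2}$$

*Step 2: all lags.* Fix $\lambda'\in(\lambda_a,\lambda_P)$. We claim that
$$[Q^{k+q}]\le Ce^{-\lambda'k}+o(1)\,a(k),\quad\text{uniformly in }k\ge1. \tag{B.3}$$
For $k\le q$, this follows from (B.1) and (B.2), because $\sqrt{q/T}=o(a(q))$ and $a(q)\le a(k)$.

For $k>q$, put $\lambda=\Lambda(q)/q$ and $N=\lceil1/\lambda\rceil$. Then $\lambda\to\lambda_a$, $1\le\lambda N\le C$ and $N/q\to0$. Consider the identity
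$$Q^{jN}=\Pi^{jN}+\sum_{i<j}Q^{iN}(Q^N-\Pi^N)\Pi^{(j-1-i)N}.$$
Summing two geometric series in (B.1) gives $\sum_{j\ge0}[\Pi^{jN}]e^{\lambda(j+1)N}\le Ce^{\lambda q}\le C/a(q)$. Therefore $u_j=[Q^{jN}]e^{\lambda(jN-q)}$ satisfies
$$u_j\le[\Pi^{jN}]e^{\lambda(jN-q)}+\epsilon_T\max_{i<j}u_i,\qquad\epsilon_T=\frac{C\sqrt{N/T}}{a(q)}\to0.$$
The first term is bounded by (B.1), so induction gives $\sup_ju_j\le C$. Substituting back,
$$[Q^{jN}]\le[\Pi^{jN}]+C\epsilon_Te^{-\lambda(jN-q)}.$$
Write $k+q=jN+k_0$ with $0\le k_0<N$. Since $[Q^{k_0}]\le C$, we obtain $[Q^{k+q}]\le Ce^{-\lambda_P(k-N)}+C\epsilon_Te^{-\lambda k}$. Here $N=o(k)$, and concavity gives $\lambda k\ge\Lambda(k)$. This proves (B.3).

*Step 3: stationarity and moments.* By (B.3), $[Q^{2q}]\le1/2$ for large $T$. So $Q$ has a unique invariant law $\pi_Q$ of finite $V$-norm. If $\pi$ is the law of $Y_0$ under $P$, then
$$\|\pi_Q-\pi\|_V\le2\|\pi(Q^{2q}-\Pi^{2q})\|_V\le C\sqrt{q/T}. \tag{B.4}$$
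Assumption 1(a) holds by the condition on $w_T$. The moments in Assumption 1(b) converge to those of $P$, by (B.4), $\int|e|^pF(de\mid s)\le CV(s)$ and $\sup|w_T|\to0$. Since $P$ satisfies those inequalities strictly, $Q_T$ eventually satisfies them.

*Step 4: mixing.* The innovations $(\varepsilon_t)_{t\ge k}$ are functions of $(Y_t)_{t\ge k+q}$. So the $k$th mixing coefficient of $Q_T$ is at most $2\|\pi_Q\|_V[Q^{k+q}]$. By (B.3) and $\lambda'>\lambda_a$, there is a fixed $k_1$ such that, for large $T$, this is below $a(k)$ for all $k\ge k_1$.

Now fix $k<k_1$. By the Markov property, the covariance of an event in $\mathcal F_0$ and an event in $\sigma(\varepsilon_t:t\ge k)$ equals $\operatorname{Cov}(\phi_1(Y_0),\phi_2(Y_{k+q}))$ for some $[0,1]$-valued functions $\phi_1,\phi_2$. By (B.2) and (B.4), the law of $(Y_0,Y_{k+q})$ is within $o(1)$ in total variation of its law under $P$. Under $P$, the pair depends on each other only through $(S_0,S_{k-1})$. So the covariance is at most $\operatorname{mix}(S_0,S_{k-1})+o(1)$ in absolute value. By Assumption 2(b), this is eventually below $a(k)$. ∎

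### Proof of Theorem 3.1

Choose $c$ so that $u=(b,c)'$ minimizes $u'J_\theta u$. Then $\sigma_x^2u'J_\theta u=b^2/v_\theta$. Put $\gamma_T^0=\gamma_T-c\kappa_T/\sqrt T$. Since $(1-\gamma_T^0)/(1-\gamma_T)\to1$, this sequence is mildly integrated and $(\gamma_T^0)^{2q}\to\theta$.

Take $(\mu,0,\gamma_T^0)$ and $P$ as the reference model, and define $X_t$ from it. By (2), the alternative has central sequence $T^{-1/2}\sum X_{t-1}u'\ell_t$.

Fix $\epsilon>0$ and $k\ge1/\epsilon$. Let $\tilde h_t$ approximate $u'h_t$ as in Lemma A.4(i). Let $X_{t-1}^{\rm new}$ be the first term in (4), computed with $\gamma_T^0$. Put
$$w_t=T^{-1/2}\tau_k(X_{t-1}^{\rm new})\,\tilde h_t.$$
By Proposition 3.1, the parameter $(\mu,0,\gamma_T^0)$ with law $Q_T$ is eventually an admissible null model. Draw its presample from $P$ instead. By (B.4), this changes rejection probabilities by $o(1)$. The resulting model has log-likelihood ratio
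$$\sum_t\log(1+w_t)=\sum_tw_t-\tfrac12\sum_tE[w_t^2\mid\mathcal F_{t-1}]+o_P(1)$$
with respect to the reference. The terms with $t\le q$ contribute $o_P(1)$.

Start from a subsequence along which the power tends to its upper limit. By Lemma A.2, the two log-likelihood ratios are jointly asymptotically normal along a further subsequence, each with mean equal to minus half its variance. Le Cam's third lemma shows that the log-likelihood ratio of the alternative to the null tends, under the null, to $N(-d^2/2,d^2)$. Here $d^2$ is the asymptotic variance of $T^{-1/2}\sum X_{t-1}u'\ell_t-\sum w_t$. By the Neyman–Pearson lemma, the limiting power is at most $\Phi(d-z_{\bar\alpha})$.

For $t>q$, (3) and (4) show that $\sqrt T$ times the summand equals
$$u'\big\{X_{t-1}\Sigma_t^{-1}\varepsilon_t+(\gamma_T^0)^qX_{t-1-q}h_t\big\}+\{X_{t-1}^{\rm new}-\tau_k(X_{t-1}^{\rm new})\}u'h_t+\tau_k(X_{t-1}^{\rm new})(u'h_t-\tilde h_t).$$
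By Lemma A.2, the first term has asymptotic variance $\sigma_x^2u'\{G+\theta(J-G)\}u=b^2/v_\theta$. We have $|\tau_k(v)-v|\le v^2/k$ and $|\tau_k(v)|\le|v|$. So the other two terms have asymptotic standard deviations at most $C\epsilon$, with $C$ free of $\epsilon$. Thus $d\le b/\sqrt{v_\theta}+C\epsilon$. Let $\epsilon\to0$. ∎

### Proof of Proposition 4.1

All bounds below are uniform over $u$ in a bounded set. Let $l$ exceed the number of lags used by $g_{1t},\dots,g_{Mt}$. Put $N_t=1+\sum_{j=1}^{l+2}|X_{t-j}|$ and $\mathcal N_i^2=L^{-1}\sum_{t\in B_i}N_t^2$. Pass to a subsequence along which $\sigma_x^2$, and the means of the finitely many averages below, converge. By Lemma A.1(i), those averages converge in probability to constants.

*Step 1: the moments (6).* The scale $\kappa$ enters as a factor, so we may take $\kappa=\kappa_T$. Each summand is a smooth function of $u$. Its derivative at zero is at most $CT^{-1/2}N_t^2(1+|\varepsilon_t|)$, and its Taylor remainder is at most $CT^{-1}N_t^3(1+|\varepsilon_t|)$. Hence
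$$m_i(u)=m_i(0)-\sqrt{L/T}\,D_iu+r_i(u),$$
where $D_i$ is local and bounded in $L_{p/3}$, and $E\sup_u|r_i(u)|\le C\sqrt L/T$. Summing gives (ii) for these coordinates.

Uniform integrability gives $n^{-2}\sum|D_i|^2\to_P0$. Also $n^{-1}\sum|r_i|^2\le(n^{-1/2}\sum|r_i|)^2\to_P0$. So $n^{-1}\sum|m_i(u)-m_i(0)|^2\to_P0$.

The rows of $D$ for the first moment and for $j=1$ form the matrix $\operatorname{diag}(1,\sigma_x^2,\sigma_x^2)$. Hence $D$ has rank three.

*Step 2: the moments (7).* Write $\tau=\tau_{k'}$. Let $H_i^u$ be the block sum $H_i$ of Lemma A.3, computed from the residuals at $\vartheta_T+R_Tu$ but with the same centering constant. Then $\chi_i=\tau(H_i^u-\bar H^u)$. Taylor's formula gives
$$H_i^u=H_i-\sqrt{L/T}\,\dot H_iu+O(\sqrt L\,T^{-1}\mathcal N_i^2),\qquad|H_i^u-H_i|\le Cn^{-1/2}\mathcal N_i,$$
where $\dot H_i$ is local and $|\dot H_i|\le C\mathcal N_i$. Since $\bar H=O_P(n^{-1/2})$, also $\bar H^u=O_P(n^{-1/2})$.

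Put $\zeta_i^c=\zeta_i-\bar\zeta$ and $\xi_i=\tau(H_i)-E\tau(H_i)$. Because $\sum\zeta_i^c=0$, the corresponding coordinate of $\mathbf m$ equals
$$\frac1{\sqrt n}\sum_i\zeta_i^c\xi_i-\sqrt{\frac{nL}T}\cdot\frac1n\sum_i\zeta_i^c\tau'(H_i)\dot H_iu-\sqrt n\,\bar H^u\cdot\frac1n\sum_i\zeta_i^c\tau'(H_i)+O_P(n^{-1/2}). \tag{B.5}$$

The derivative of $\zeta_i$ with respect to $\log\kappa$ is bounded and $\mathcal F_{t_i-KL}$-measurable. So $\hat\kappa$ may be replaced by $\kappa_T$ in the second and third terms. For the first term, apply Lemma A.3 with this derivative, and with a constant, as instruments. It shows that the derivative of the first term in $\log\kappa$ is bounded in $L_1$, uniformly in $\kappa$. Its oscillation over $|\log(\kappa/\kappa_T)|\le\epsilon$ therefore has mean at most $C\epsilon$. Thus $\hat\kappa$ may be replaced there too.

The third term of (B.5) is $o_P(1)$, by Lemma A.3 with $\phi=\tau'$. The average multiplying $u$ in the second term converges by Lemma A.1(i). This completes (ii).

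*Step 3: the limit law.* We have $\bar\zeta\to_P\zeta_\infty$, a constant. By Lemma A.3,
$$\mathbf m(\vartheta_T,\kappa_T)=n^{-1/2}\sum_im_i^\circ+o_P(1), \tag{B.6}$$
where $m_i^\circ$ stacks the moments (6) at the true values and the products $(\zeta_i-\zeta_\infty)d_i$. The $m_i^\circ$ are martingale differences, and Burkholder's inequality bounds them in $L_{p/2}$.

In $n^{-1}\sum m_i^\circ m_i^{\circ\prime}$ we may replace $d_i$ by $\xi_i$. The summands are then local and uniformly integrable, so the average tends to a constant $\Omega$. The martingale central limit theorem gives (i).

By the bounds in Steps 1 and 2, the vectors $m_i$ at the estimated arguments differ from $m_i^\circ$ by $o_P(1)$ in average square. This gives (iii). ∎

### Proof of Theorem 4.1

*Step 1: size.* Adding a linear function of $(1,x_{t-1})$ to $y_t$ shifts $\hat\beta$ accordingly and leaves $\hat v$ and $\tilde\gamma$ unchanged. So the law of $(Z(\beta),\hat v,\tilde\gamma)$ does not depend on $(\mu,\beta)$.

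Fix $M$, and consider the setting of Proposition 4.1. By that proposition and Lemma A.1(ii), $(\hat D,\hat\Omega,\hat{\mathbf w})$ converges along subsequences to constants $(D,\Omega,\mathbf w)$ with $\mathbf w'D=\iota_2'$. Moreover,
$$\sqrt T(\hat\beta-\beta)/\hat\kappa=\mathbf w'\mathbf m(\vartheta_T,\kappa_T)+o_P(1).$$
Put $\hat s^2=\hat v/(\hat v+1/M)$. Then $(Z(\beta),\hat s)\Rightarrow(sN,s)$, with $N$ standard normal and $s\in[0,1]$ constant.

The laws of $(sN,s)$, $s\in[0,1]$, form a compact set. So the Prokhorov distance from the law of $(Z(\beta),\hat s)$ to this set tends to zero, uniformly over $\mathfrak P$ and $T(1-\gamma)\ge\underline c_T/4$. Choose $M_T\to\infty$ so slowly that this remains true, and that the functions $g_{jt}$, $j\le M_T$, use fewer than $L$ lags. Since $z_\alpha>0$, the size over this range is at most $\alpha+o(1)$.

Over the range $T(1-\gamma)<\underline c_T/4$, the second factor of (8) vanishes with probability tending to one uniformly, by Lemma A.1(ii) and (iii). This proves (i).

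For (ii), we show that $\hat v\le v_\theta+o_P(1)$. It suffices to work under $\vartheta_T=(\mu,0,\gamma_T)'$ and along subsequences.

*Step 2: approximating the efficient score.* Define
$$\Delta_T=T^{-1/2}\sum_t\big(X_{t-1}\Sigma_t^{-1}\varepsilon_t+\sqrt\theta\,X_{t-1-q}h_t\big).$$
We claim that for each $\epsilon>0$ there are a fixed $M$ and a fixed matrix $\Xi$ such that
$$\limsup_T\Big\|\,\Xi\,n^{-1/2}\sum_im_i^\circ-\Delta_T\Big\|_2\le\epsilon. \tag{B.7}$$
Dates outside the blocks are negligible, because $nL/T\to1$. For the first part of $\Delta_T$, approximate the entries of $\Sigma_t^{-1}$ in $L_{2p/(p-4)}$ by combinations of the $g_{j,t-1}$. The error is a martingale, and Hölder's inequality makes it as small as desired.

The second part is absent if $\theta=0$. If $\theta>0$, then $q(1-\gamma_T)$ is bounded, so $L(1-\gamma_T)\to0$. Take one coordinate of $h_t$ and put $\mathcal H_i=L^{-1/2}\sum_{t\in B_i}h_t$. For $t\in B_i$, the dates $t-1-q$ and $t_i-KL$ differ by at most $3L$. By (A.1), it therefore suffices to approximate $n^{-1/2}\sum_iX_{t_i-KL}\mathcal H_i$.

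Index $H_i$ and $d_i$ by $j$. The differences
$$(\zeta_i-\zeta_\infty)\sum_jc_jd_{ij}-X_{t_i-KL}\mathcal H_i$$
are martingale differences. Since $E[\mathcal H_i^2\mid\mathcal F_{t_i}]\le C$ and $|\zeta_i-\zeta_\infty|\le2k$, their $L_2$ norms are at most
$$C\|\zeta_i-\zeta_\infty-X_{t_i-KL}\|_2+2k\Big\|\sum_jc_j\tau_{k'}(H_{ij})-\mathcal H_i\Big\|_2.$$
Using $|\tau_k(v)-v|\le v^2/k$, $EX_t=0$ and the fourth-moment bounds, this is at most
$$\frac Ck+2k\Big\|\sum_jc_jH_{ij}-\mathcal H_i\Big\|_2+\frac{2k}{k'}\sum_j|c_j|\,\|H_{ij}\|_4^2.$$
Choose first $k$, then the $c_j$ by Lemma A.4(ii), and finally $k'$. This proves (B.7).

*Step 3: the information identity.* Along a subsequence, the vector $\mathbf m(\vartheta_T,\kappa_T)$, the sum $\Delta_T$, and the central sequence $T^{-1/2}\sum(\ell_{yt},X_{t-1}\ell_t')'$ converge jointly to some $(m,\Delta,\Delta^*)$. By Lemma A.2 and (A.1), the pair $(\Delta,\Delta^*)$ is normal with
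$$\operatorname{Var}\Delta=\sigma_x^2J_\theta,\qquad\operatorname{Cov}(\Delta,\Delta^*)=\sigma_x^2\,(0,\ J_\theta).$$
By (B.6), (B.7) and Fatou's lemma, $\|\Xi m-\Delta\|_2\le\epsilon$.

By (2), the parameters $\vartheta_T+R_Tu$ are contiguous to $\vartheta_T$, with limiting likelihood ratio $\mathcal L_u=\exp\{u'\Delta^*-\frac12\operatorname{Var}(u'\Delta^*)\}$. Apply Proposition 4.1(i) at these parameters, and carry over Proposition 4.1(ii) by contiguity. Under them, the limit law of $\mathbf m(\vartheta_T,\kappa_T)$ thus has mean $Du$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives $Du=E[m\mathcal L_u]$. Cauchy–Schwarz now yields
$$\Xi D=\sigma_x^2(0,\ J_\theta)+O(\epsilon),\qquad\Xi\Omega\Xi'=\sigma_x^2J_\theta+O(\epsilon),$$
with constants that do not depend on $\Xi$ or $M$.

Let $\Xi_+$ be $\Xi$ with an extra top row that selects the first moment in (6). Then $\Xi_+D=\operatorname{diag}(1,\sigma_x^2J_\theta)+O(\epsilon)$. The vector $\check{\mathbf w}'=\iota_2'(\Xi_+\hat D)^{-1}\Xi_+$, padded with zeros, is feasible in the definition of $\hat{\mathbf w}$ once $M_T\ge M$. Hence
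$$\hat v\le\check{\mathbf w}'(\hat\Omega+I/M_T)\check{\mathbf w}\to_Pv_\theta+O(\epsilon).$$
Since $\epsilon$ is arbitrary, $\hat v\le v_\theta+o_P(1)$.

*Step 4: power.* With probability tending to one, the statistics are defined and the second factor of (8) equals one. Under the alternative,
$$Z(0)=Z(\beta)+\frac{b\,\kappa_T/\hat\kappa}{\sqrt{\hat v+1/M_T}}.$$
Along a subsequence, $(Z(\beta),\hat s)\Rightarrow(sN,s)$. If $s=1$, Step 3 gives limiting power at least $\pi_\theta(b)$. If $s<1$, then $\hat v=O_P(1/M_T)$, and the power tends to one. ∎

### Proof of Theorem 4.2

We have $\gamma_T^{2q}=\exp\{-2q(1-\gamma_T)(1+o(1))\}$. Take any $\underline c_T\to\infty$ with $\underline c_T\le T(1-\gamma_T)$. By Theorems 3.1 and 4.1, it suffices to exhibit a short and a long sequence that both give the stated $\theta$.

(a) Put $q_T^\pm=\lceil(\log T/(2\lambda)\pm\sqrt{\log T})^{1/s}\rceil$. Then
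$$\log\Big\{a(q_T^\pm)\sqrt{T/q_T^\pm}\Big\}=\mp\lambda\sqrt{\log T}+O(\log\log T).$$
So $q_T^-$ is short and $q_T^+$ is long. Both are asymptotic to $(\log T/(2\lambda))^{1/s}$, and neither depends on $\gamma_T$.

(b) Put $q_T^*=T^{1/(2r+1)}$. A sequence is short if $q_T/q_T^*\to0$, and long if $q_T/q_T^*\to\infty$. Let $q_T=\lceil\{q_T^*/(1-\gamma_T)\}^{1/2}\rceil$. In the first case, $q_T$ is short and gives $\theta=0$, as does every long sequence. In the second case, $q_T$ is long and gives $\theta=1$, as does every short sequence. ∎

### Proof of Theorem 4.3

Throughout, $\sigma_y$ and $\sigma_x$ refer to $f$. Fix an integer $M$. By Lemma A.1(ii) and a subsequence argument, there is $C_M\ge M$ such that the event $\{T(1-\tilde\gamma)\le M\}$ has probability at most $\alpha+o(1)$, uniformly over $\mathfrak P$ and $T(1-\gamma)>C_M$.

*Step 1: a finite-dimensional test.* The laws in (9) have densities with respect to the law at $b=c=0$, and these are continuous in $(b,c)$ (WZ, Section 3.3). By Scheffé's lemma, they are uniformly integrable over compact parameter sets. So there is a continuous $[0,1]$-valued function $\psi_M$ of finitely many values of $W_0$ and of finitely many bridges, say the first $k$, such that
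$$\mathbb E_{b,c}|\psi-\psi_M|\le1/M\qquad\text{for }|b|,|c|\le C_M.$$
Let $\hat\psi_M$ be $\psi_M$ evaluated at $x_{\lfloor T\cdot\rfloor}/(\sigma_x\sqrt T)$ and at the bridges of $T^{-1/2}\sum_{t\le T\cdot}\mathsf h_j(y_t-\bar y,\Delta x_t)$, $j\le k$, where $\bar y$ is the sample mean.

*Step 2: its limit under mixing.* Put $U_t=(\varepsilon_t^x/\sigma_x,\mathsf h_1(\varepsilon_t),\dots,\mathsf h_k(\varepsilon_t))'$. Let $\Gamma(P)$ collect the long-run covariance matrix of $U_t$ and the means $E\nabla\mathsf h_j(\varepsilon_t)$. It is bounded on $\mathfrak P$, and the covariance series converges uniformly.

Consider $P_T\in\mathfrak P$ and local parameters with $(b_T,c_T,\Gamma(P_T))\to(b,c,\Gamma)$. We use the invariance principle for row-wise stationary arrays that are bounded in $L_4$, have mixing size $-p/(p-2)$ together with bounded $p$th moments, and have a convergent long-run covariance (de Jong and Davidson, 2000, Theorem 3.1). These conditions hold because $a(j)=o(j^{-2})$ and $p>4$. Directions with zero limiting variance have vanishing finite-dimensional limits by Chebyshev's inequality. Thus the centered partial sums of $U_t$ converge in finite-dimensional distributions to a Brownian motion with the covariance in $\Gamma$, and the first coordinate converges as a process.

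Uniformly in $t$,
$$\mathsf h_j(y_t-\bar y,\Delta x_t)=\mathsf h_j(\varepsilon_t)+\nabla\mathsf h_j(\varepsilon_t)'\binom{\beta x_{t-1}+\mu-\bar y}{c_Tx_{t-1}/T}+O_P(1/T).$$
In the partial sums, the gradient may be replaced by its mean. To see this, split the sample into blocks of length $\lfloor\sqrt T\rfloor$, on which $x_t/\sqrt T$ is constant up to $o(1)$ in $L_2$. The term $\mu-\bar y$ then cancels in the bridges.

So the arguments of $\hat\psi_M$ converge to those generated by (9), with the covariances and drift coefficients in $\Gamma$. This Gaussian limit is continuous in $(b,c,\Gamma)$. Let $\Gamma_f$ be the value of $\Gamma$ for the i.i.d. law. By compactness, there is $\delta>0$ such that the limiting mean of $\hat\psi_M$ is at most $\alpha+2/M$ whenever $b=0$, $c\in[-C_M,0]$ and $|\Gamma-\Gamma_f|\le2\delta$.

*Step 3: the robust test.* Estimate $\Gamma$ by $\hat\Gamma$, using sample mean gradients and sample autocovariances computed from $(y_t-\bar y,\Delta x_t)$. Truncate the autocovariances at a fixed lag, chosen so that the omitted terms total at most $\delta/2$ on $\mathfrak P$. By Lemma A.1(i), $|\hat\Gamma-\Gamma|\le\delta/2+o_P(1)$. Define
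$$\varphi_{T,M}=\hat\psi_M\;1\{|\hat\Gamma-\Gamma_f|\le\delta\}\;1\{T(1-\tilde\gamma)\le M\}.$$
Its asymptotic size is at most $\alpha+2/M$. Under the i.i.d. law, uniformly over $|b|\le M$ and $-M\le c\le0$, the mean of the product of the first two factors is within $1/M+o(1)$ of $\mathbb E_{b,c}\psi$.

Let $M$ diverge with $T$ so slowly that these errors vanish. By Lemma A.1(iii), the last factor then tends to one for each fixed $c$. This proves the first claim.

Finally, take $M\le\underline c_T/4$ and add the test (8). The two tests reject on disjoint events. By Lemma A.1(ii) and (iii), every parameter sequence has a subsequence along which one of the events $\{T(1-\tilde\gamma)\le M\}$ and $\{T(1-\tilde\gamma)\ge\underline c_T/2\}$ has vanishing probability. The sum is therefore robust, and it has both power properties. ∎
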